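# Strategyproof Truth Discovery Has No Stein Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truth discovery algorithm profits from having many questions in two ways: it can learn which workers are competent, and it can shrink its answers by Empirical Bayes. We ask what remains of these gains when workers want the output to be close to their own answers and the algorithm must be strategyproof. For Gaussian workers and squared loss, we prove that the worst-case risk of any strategyproof algorithm is matched, for all competences at once, by a lottery over generalized medians that treat each question separately. When competences are known, we identify a minimax strategyproof algorithm. Another strategyproof algorithm dominates it if and only if an explicit voting rule admits a tie, whatever the number of questions. The results cover randomized, discontinuous and non-anonymous algorithms.

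## 1 Introduction

A week before publishing his account of the ox-weighing contest, Galton (1907) explained why a crowd's estimates should not be averaged: averaging gives cranks power in proportion to their crankiness. He recommended the median. Today we would say that the median is *strategyproof*, since no participant can pull it toward her own opinion by exaggerating.

The concern arises whenever workers care about the result. Think of a panel scoring a hundred proposals, where each member would like the final scores to resemble her own. The chair could take a median for each proposal, but this seems wasteful. A hundred proposals reveal a lot about who is reliable, and Stein (1956) showed that even unrelated estimation problems are better solved together.

Ben Shabat, Meir and Azriel (2022) combine these two gains. They weigh workers by competence and then apply an Empirical Bayes step. With known competences and more than three questions, this dominates the best linear unbiased estimator (BLUE). Their workers report honestly, and both steps reward a worker who exaggerates. This suggests the following question:

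**Suppose that no worker may profit from misreporting. Do many questions still allow us to learn competences, or to lower the risk everywhere by shrinkage?**

Showing that the usual estimators are manipulable would not answer it. A strategyproof algorithm may rotate the questions, restrict its range, or add noise to deter a lie. We handle all such algorithms together, without classifying them. The incentive constraints of different workers jointly force the loss to satisfy John's equations from integral geometry. A mean value formula then expresses the risk through inputs in which all the answer vectors lie on one line.

Section 2 gives the model. In Section 3 competences are known. We find the strategyproof counterpart of the BLUE and determine exactly when it can be dominated. For almost all competences it cannot be, for any number of questions.

In Section 4 competences are unknown. We show that additional questions do not improve the worst-case risk per question, and that Galton's median is minimax among anonymous strategyproof algorithms for every vector of competences.

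Section 5 gives numerical examples, and Section 6 discusses earlier work. All proofs are in the appendices.

## 2 Preliminaries

There are $n\ge1$ workers, forming a set $N$, and $m\ge1$ questions. A *profile* $x\in\mathbb R^{n\times m}$ has rows $x_1,\dots,x_n$. We write $[y]$ for the profile all of whose rows equal $y$. A *coalition* is a nonempty proper subset of $N$.

### 2.1 Model and Notation

**Noise Model.** Worker $i$ holds the answers $X_i=\mu+\sigma_iZ_i$. Here $\mu\in\mathbb R^m$ is the ground truth, $\sigma_i>0$, and the matrix $Z$ has independent standard normal entries. Throughout, $z\sim\mathcal N(0,I_n)$, $\Phi$ is the standard normal distribution function, and $\sigma s=(\sigma_is_i)_{i\in N}$ for $s\in\mathbb R^n$.

**Algorithms.** An algorithm $A$ maps each profile, in a Borel measurable way, to a random vector in $\mathbb R^m$ with finite second moment. Put
$$a(x)=EA(x),\qquad V(x)=E\|A(x)\|^2,$$
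$$C(x,y)=E\|A(x)-y\|^2=V(x)-2a(x)\cdot y+\|y\|^2 .$$
The algorithm is *translation equivariant* if $A(x+[y])$ has the law of $A(x)+y$. It is *anonymous* if permuting the rows of $x$ does not change the law of $A(x)$. We assume neither property unless we say so.

**Evaluation.** The risk is $\mathcal R_{\mu,\sigma}(A)=EC(X,\mu)$. One algorithm *dominates* another if its risk is nowhere larger and somewhere smaller.

A prior density $f$ on $\mathbb R^m$ is *$\varepsilon$-flat* if it is positive and $C^2$, has finite second moment, and satisfies $|\partial_\theta f|\le\varepsilon f$ and $|\partial_\theta^2f|\le\varepsilon f$ for every unit vector $\theta$. An example is $f(\mu)\propto\exp(-\sqrt{1+\|\mu\|^2/L^2})$ with $L$ large.

### 2.2 Strategyproofness

**Definition 2.1.** An algorithm is *strategyproof* if, whenever $x'$ differs from $x$ only in row $i$,
$$C(x,x_i)\le C(x',x_i).\tag{1}$$

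A worker thus uses the designer's loss, with her own answers in place of the truth. For a deterministic algorithm, (1) says that no lie brings the output closer in Euclidean distance. Lotteries over such algorithms also satisfy (1).

### 2.3 Committee Medians

A *committee* $\mathcal W$ is a family of nonempty subsets of $N$ that contains $N$ and is closed under taking supersets. Its *committee median* (Moulin, 1980; Barberà, Gul and Stacchetti, 1993) answers question $j$ by
$$M_{\mathcal W}(x)_j=\max_{S\in\mathcal W}\ \min_{i\in S}x_{ij}.$$
The sets with $|S|>n/2$ give the ordinary median $\mathrm{Med}$, which is the lower median when $n$ is even.

For committees $\mathcal W\subset\mathcal W'$, let $M_{\mathcal W,\mathcal W'}(x)_j$ be the point closest to $0$ in the interval from $M_{\mathcal W}(x)_j$ to $M_{\mathcal W'}(x)_j$. All these algorithms are strategyproof, because answer $j$ is the projection of $x_{ij}$ onto an interval that worker $i$ does not control.

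For a coalition $S$, define
$$q_S(v)=\prod_{i\in S}\Phi(-v/\sigma_i)\prod_{i\notin S}\Phi(v/\sigma_i),\qquad \kappa_S=\int_{\mathbb R}2v\,q_S(v)\,dv .$$
Thus $q_S(v)$ is the probability that, on a given question, exactly the members of $S$ have an error above $v$. Also set $\kappa_N=E(\min_i\sigma_iz_i)^2$.

**Proposition 2.2.**

1. $\mathcal R_{\mu,\sigma}(M_{\mathcal W})=m\,r_\sigma(\mathcal W)$, where $r_\sigma(\mathcal W)=\sum_{S\in\mathcal W}\kappa_S$.
2. For coalitions $S$ and $T$, we have $\kappa_{N\setminus S}=-\kappa_S$, and $\kappa_T<\kappa_S$ if $S\subsetneq T$. Moreover, $\kappa_S$ is strictly increasing in $\sigma_i$ for $i\in S$.
3. If $\mathcal W\subsetneq\mathcal W'$ and $r_\sigma(\mathcal W)=r_\sigma(\mathcal W')$, then $\mathcal R_{\mu,\sigma}(M_{\mathcal W,\mathcal W'})<m\,r_\sigma(\mathcal W)$ for all $\mu$.

## 3 Known Competence

Fix $\sigma$, and allow algorithms to depend on it. By Proposition 2.2, the family $\mathcal W_\sigma$ below is a committee, and it minimizes $r_\sigma$.

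> **Algorithm 1: $M^\sigma$ for Known Competence**
>
> **Input:** a profile $x$ and the vector $\sigma$.
>
> 1. Let $\mathcal W_\sigma$ consist of $N$ and all coalitions $S$ with $\kappa_S<0$.
> 2. Return $M_{\mathcal W_\sigma}(x)$.

The algorithm holds a vote on whether each answer exceeds each threshold. A coalition wins against its complement when $\kappa_S<0$. We call it *tied* when $\kappa_S=0$.

**Theorem 3.1.** *For all $n$, $m$ and $\sigma$:*

1. *Every strategyproof $A$ satisfies $\sup_\mu\mathcal R_{\mu,\sigma}(A)\ge m\,r_\sigma(\mathcal W_\sigma)$. Hence $M^\sigma$ is minimax among strategyproof algorithms.*
2. *If no coalition is tied, no strategyproof algorithm dominates $M^\sigma$. Moreover, there is $\varepsilon=\varepsilon(m,\sigma)>0$ such that $M^\sigma$ minimizes the Bayes risk among strategyproof algorithms under every $\varepsilon$-flat prior.*
3. *If some coalition is tied, a deterministic strategyproof algorithm has strictly smaller risk than $M^\sigma$ at every $\mu$.*

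Without incentives, the possibility of a uniform improvement is governed by dimension. For $m\ge3$ shrinkage improves equivariant estimators of location quite generally, including those with non-normal errors such as the median (Brown, 1966). With incentives, dimension plays no role and only ties matter.

By Proposition 2.2(2), the vectors $\sigma$ with a tie form a Lebesgue null set. For equally competent workers, a tie exists exactly when $n$ is even.

Part 2 also describes what is left for Empirical Bayes to learn. Even a designer who is told the prior has no use for it, provided that it is flat enough.

## 4 Unknown Competence

A single algorithm must now serve every $\sigma$. It may estimate competences from the reports in any way that respects (1).

### 4.1 General Algorithms

**Theorem 4.1.** *For every strategyproof $A$ there are a constant $\lambda\in[0,\infty]$ and a random committee $\mathcal W$, neither depending on $\sigma$ or on the data, such that*
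$$\sup_\mu\mathcal R_{\mu,\sigma}(A)\ \ge\ \lambda+m\,E\,r_\sigma(\mathcal W)\qquad\text{for all }\sigma .$$
*If $A$ is translation equivariant, then $\mathcal R_{\mu,\sigma}(A)$ equals the right-hand side for all $\mu$ and $\sigma$.*

In the worst case over the ground truth, one therefore does at least as well by drawing a committee before seeing any data and applying it to each question separately. The same lottery works for all $\sigma$. In particular, the attainable guarantees on the risk per question, as functions of $\sigma$, are the same for every $m$.

### 4.2 Unlabeled Workers

Suppose that the list of competences is known, but not which worker has which. Let $\Pi(\sigma)$ be the set of rearrangements of $\sigma$. The risk of $\mathrm{Med}$ is the same for all of them and for all $\mu$. Denote it by $\mathcal R_\sigma(\mathrm{Med})$.

**Theorem 4.2.** *Let $A$ be strategyproof.*

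1. *For every $\sigma$,*
$$\max_{\sigma'\in\Pi(\sigma)}\ \sup_\mu\mathcal R_{\mu,\sigma'}(A)\ \ge\ \mathcal R_\sigma(\mathrm{Med}).$$
2. *If $n$ is odd and equality holds for even one $\sigma$, then $A$ and $\mathrm{Med}$ have the same risk at every ground truth and all competences. In particular, $A$ does not dominate $\mathrm{Med}$.*
3. *If $n$ is even, answering each question by the point closest to $0$ between the two middle reports is strategyproof. It has strictly smaller risk than $\mathrm{Med}$ for all $\mu$ and $\sigma$.*

For an anonymous algorithm, the maximum over $\sigma'$ is redundant. The median is thus minimax among anonymous strategyproof algorithms at every $\sigma$, however unequal the workers are.

## 5 Numerical Evaluation

The table compares the risk per question of the BLUE, which knows $\sigma$ and ignores incentives, with the strategyproof minimax value. The entries follow from Theorems 3.1 and 4.2 and standard moments of normal order statistics.

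| Workers | BLUE | Strategyproof, any $m$ |
|---|---|---|
| $n=2$, $\sigma_1\le\sigma_2$ | $\sigma_1^2\sigma_2^2/(\sigma_1^2+\sigma_2^2)$ | $\sigma_1^2$ |
| $n=3$, unit variances | $1/3$ | $1-\sqrt3/\pi\approx0.449$ |
| $n\to\infty$, unit variances | $1/n$ | $\sim\pi/(2n)$ |
| $\sigma=(\delta,1,1)$ in unknown order, $\delta\to0$ | $0$ | $1/2-1/\pi\approx0.182$ |

**A hidden expert.** In the last row, the squared distances between workers, divided by $m$, tend to $1+\delta^2$, $1+\delta^2$ and $2$ as $m\to\infty$. Following the worker outside the most distant pair gives risk per question tending to $\delta^2$. The expert is therefore easy to find, but no strategyproof algorithm can turn this into a better guarantee than the median's.

**The value of a tie.** For two workers of unit variance, the rule of Theorem 4.2(3) has risk below $1$ on every question. On a question with $\mu_j=0$, its risk is $\frac12E\min(z_1^2,z_2^2)=1/2-1/\pi$.

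**The role of normality.** With three workers and independent uniform $\pm1$ errors, every committee median has risk $1$ per question. Taking medians in a Hadamard basis is also strategyproof, and by the central limit theorem its risk per question tends to $1-\sqrt3/\pi$. So Theorem 4.1 does not extend to arbitrary noise.

## 6 Related Work

The closest work is that of Caragiannis, Procaccia and Shah (2016). They introduce this incentive model for estimating a single mean, and use the characterization of Moulin (1980) to find truthful estimators that dominate the median for symmetric distributions. The idea of improving a median with a fixed phantom report, used in part 3 of Theorems 3.1 and 4.2, is theirs. Gershkov, Moldovanu and Shi (2017) optimize one-dimensional voting rules threshold by threshold, in the spirit of Algorithm 1. Our contribution is the lower bounds, which hold for any number of questions and against every algorithm satisfying (1).

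In several dimensions, the classical characterizations concern deterministic rules with further properties, such as unanimity, or Pareto optimality and anonymity (Border and Jordan, 1983; Peters, van der Stel and Storcken, 1992). Jia (2026) studies rigidity and optimality of the median for continuous strategyproof mechanisms in Euclidean spaces. Barak (2026) shows that random rotations improve the median's approximation ratio in facility location. We study statistical risk, and assume none of determinism, continuity, anonymity or unanimity. The last of these matters here because Stein shrinkage is not unanimous.

For a single agent, (1) is the incentive constraint of multidimensional delegation. We use its standard description by convex functions (Rochet, 1987; Kleiner, 2022). Huang et al. (2026) study the same squared-loss constraint in regression. Jackson and Sonnenschein (2007) show that linking many decisions can overcome *Bayesian* incentive constraints, in contrast with Theorem 4.1.

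Comparing mixed derivatives of incentive constraints goes back to Laffont and Maskin (1980). The equations that result here are those of John (1938), and Lemma A.3 is in the tradition of the mean value theorem of Ásgeirsson (1937).

## 7 Conclusion

In the Gaussian model, strategyproofness makes the minimax risk per question independent of the number of questions. The minimax rule $M^\sigma$ admits a uniform improvement only when it has a tie to break, and then a single question suffices.

These results concern exact strategyproofness, with lotteries evaluated by expected squared distance. We have not treated approximate incentives or other attitudes to risk. We also leave open whether the tie-breaking rule of Theorem 4.2(3) can itself be dominated by a strategyproof algorithm.

## Appendix A: Deriving the Risk of a Strategyproof Algorithm

Derivatives are taken in the sense of distributions, and $\partial_{i\alpha}=\partial/\partial x_{i\alpha}$. The symbol $E_\theta$ denotes the uniform average over unit vectors $\theta\in\mathbb R^m$.

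For $s\in\mathbb R^n$, let $U_v(s)=\{i:s_i>v\}$. For nonempty $S\subseteq N$, put
$$h_S(s,v)=2v\big(\mathbf 1\{U_v(s)=S\}-\mathbf 1\{S=N,\ v<0\}\big).$$
This vanishes when $|v|>\|s\|_\infty$, and $\int h_S(s,v)\,dv$ is positively homogeneous of degree two in $s$. Every real $t$ satisfies
$$t^2=\int2v\big(\mathbf 1\{t>v\}-\mathbf 1\{v<0\}\big)\,dv.\tag{2}$$
We have $\kappa_S=E\int h_S(\sigma z,v)\,dv$, by definition for coalitions and by (2) for $S=N$. Unrestricted sums over $S$ run over all nonempty subsets of $N$.

### A.1 Smoothing

Let $A$ be strategyproof, and let $x'$ be $x$ with row $i$ set to zero. By (1) and the triangle inequality in $L^2$,
$$\sqrt{V(x)}\le\sqrt{C(x,x_i)}+\|x_i\|\le\sqrt{C(x',x_i)}+\|x_i\|\le\sqrt{V(x')}+2\|x_i\|.$$
Hence $\|a(x)\|\le\sqrt{V(x)}\le\sqrt{V(0)}+2\sum_i\|x_i\|$. In particular, the risk is continuous in $\mu$ and is $O(1+\|\mu\|^2)$.

By (1), the function $\Psi_i(x)=a(x)\cdot x_i-V(x)/2$ is the maximum of $a(x')\cdot x_i-V(x')/2$ over worker $i$'s reports. It is therefore convex in $x_i$, with subgradient $a(x)$. By Fubini's theorem, $\partial_{i\alpha}\Psi_i=a_\alpha$ on $\mathbb R^{n\times m}$. Consequently,
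$$H_i:=(\partial_{i\alpha}a_\gamma)_{\alpha,\gamma}\ \text{ is a symmetric positive semidefinite matrix of measures},\tag{3}$$
and the product rule gives
$$\partial_{i\alpha}V=2\sum_\gamma x_{i\gamma}\,\partial_{i\alpha}a_\gamma .\tag{4}$$

Call an algorithm *regular* if it is strategyproof, $a$ and $V$ are locally Lipschitz, and the first derivatives of $a$ are $O(1+\|x\|)$.

**Lemma A.1.** *Let $A$ be strategyproof, and let $Y$ have a smooth compactly supported density $\rho$ on $\mathbb R^m$. There is a regular $\tilde A$ with $\mathcal R_{\mu,\sigma}(\tilde A)=E\,\mathcal R_{\mu+Y,\sigma}(A)$ for all $\mu$ and $\sigma$.*

*Proof.* The algorithm $A(x+[Y])-Y$ is strategyproof. Let $a^\rho$, $V^\rho$ and $H_i^\rho$ be its moments and matrices. Then
$$\sum_iH_i^\rho=-\int\nabla\rho(y)\,a(x+[y])^{\mathsf T}dy,$$
which is a function of size $O(1+\|x\|)$. By (3), for each unit vector $\theta$ the measures $\theta^{\mathsf T}H_i^\rho\theta$ are nonnegative, so each is a function of that size. By polarization, so is every entry of $H_i^\rho$.

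Together with (4), this shows that $a^\rho$ and $V^\rho$ agree almost everywhere with locally Lipschitz functions $\tilde a$ and $\tilde V$. Both (1) and $\tilde V\ge\|\tilde a\|^2$ hold almost everywhere, and hence everywhere by continuity. Let $\tilde A$ be $\tilde a$ plus symmetric noise of squared length $\tilde V-\|\tilde a\|^2$. Changes on a null set do not affect the risk. ∎

### A.2 Reduction to Collinear Profiles

**Lemma A.2.** *If $A$ is strategyproof and $y\in\mathbb R^m$, then $F=C(\cdot,y)$ satisfies John's equations*
$$\partial_{i\alpha}\partial_{k\beta}F=\partial_{i\beta}\partial_{k\alpha}F\qquad\text{for all }i,k,\alpha,\beta.\tag{5}$$

*Proof.* We may assume $i\ne k$. Let $\Gamma_{\alpha\beta\gamma}=\partial_{i\alpha}\partial_{k\beta}a_\gamma$. By (3) for worker $i$, this is symmetric in $\alpha,\gamma$. By (3) for worker $k$, it is symmetric in $\beta,\gamma$. It is therefore symmetric in $\alpha,\beta$, so each $a_\gamma$ satisfies (5).

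By (4), $\partial_{k\beta}\partial_{i\alpha}V=2\sum_\gamma x_{i\gamma}\Gamma_{\alpha\beta\gamma}$, so $V$ satisfies (5) too. Finally, $F$ is a linear combination of $V$, the $a_\gamma$ and a constant. ∎

**Lemma A.3.** *There is a signed measure $\nu$ on $\mathbb R^n$, depending only on $n$ and $m$, such that:*

1. *$\nu(\mathbb R^n)=1$, and $\int e^{K\|s\|}d|\nu|(s)<\infty$ for every $K$.*
2. *$\int h\,d\nu=m\,Eh(z)$ for every locally bounded Borel $h$ that is positively homogeneous of degree two.*
3. *Every continuous solution $F$ of (5) with polynomial growth satisfies*
$$EF(Z)=E_\theta\int F(s\theta^{\mathsf T})\,d\nu(s).$$

*Proof.* Let $\omega$ be uniform on the unit sphere of $\mathbb R^{2m+1}$ and independent of $z$. Let $\eta$ consist of its first $m$ coordinates. Put
$$Q(t)=\prod_{l=1}^m\frac{t+2l-1}{2l-1}.$$
Then $Q(0)=1$, $Q(2)=2m+1$, and
$$E\omega_1^{2k}=\frac{1\cdot3\cdots(2k-1)}{(2m+1)(2m+3)\cdots(2m+2k-1)}=\frac1{Q(2k)}.$$

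If $h$ is positively homogeneous of degree $t\ge0$, polar coordinates give
$$E\big[\|z\|^{2r}h(z)\big]=(n+t)(n+t+2)\cdots(n+t+2r-2)\,Eh(z).$$
For $r=0,\dots,m$, these products form a basis of the polynomials in $t$ of degree at most $m$. So there is one polynomial $P$ such that, for all such $t$ and $h$,
$$E\big[P(\|z\|^2)h(z)\big]=Q(t)\,Eh(z).$$
Define $\nu$ by $\int\varphi\,d\nu=E[P(\|z\|^2)\varphi(\|\eta\|z)]$. Part 1 is immediate. Part 2 follows from $E\|\eta\|^2=m/(2m+1)$.

The direction of $\eta$ is uniform and independent of its length. Part 3 is therefore equivalent to
$$EF(Z)=E\big[P(\|z\|^2)F(z\eta^{\mathsf T})\big].\tag{6}$$

*Homogeneous polynomials.* If $F$ is homogeneous of degree $l$, then $F(x)=\langle x,\partial\rangle^lF/l!$. The two sides of (6) thus differ by $J(\partial)F/l!$, where
$$J(\xi)=E\langle Z,\xi\rangle^l-E\big[P(\|z\|^2)(z^{\mathsf T}\xi\eta)^l\big].$$
For unit vectors $u$ and $w$,
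$$J(uw^{\mathsf T})=Ez_1^l\,\big(1-Q(l)\,E\omega_1^l\big)=0,$$
since the first factor vanishes for odd $l$ and the second for even $l$. So $J$ vanishes on all matrices of rank one.

Group the monomials in $\xi$ by their degrees in each row and each column. The identity $J(uw^{\mathsf T})\equiv0$ says that the coefficients in each group sum to zero. Any two monomials in a group are connected by exchanges $\xi_{i\alpha}\xi_{k\beta}\leftrightarrow\xi_{i\beta}\xi_{k\alpha}$, so by (5) they act identically on $F$. Hence $J(\partial)F=0$.

*General solutions.* Let $\chi$ be a Schwartz function with integral one and compactly supported Fourier transform. Put $F^\delta=F*(\delta^{-nm}\chi(\cdot/\delta))$. This function solves (5). By the Paley–Wiener–Schwartz theorem, it extends to an entire function of exponential type.

Its homogeneous Taylor components $F^\delta_l$ also solve (5). Cauchy's estimate gives
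$$|F_l^\delta(x)|\le2^{-l}\max_{|\zeta|=2}|F^\delta(\zeta x)|\le2^{-l}K_\delta\,e^{K_\delta\|x\|}.$$
We may therefore sum (6) over $l$, which proves it for $F^\delta$. As $\delta\to0$, $F^\delta\to F$ pointwise under a common polynomial bound. Dominated convergence completes the proof. ∎

### A.3 Behavior on a Line

Let $D(p)=C([p],p)\ge0$ be the expected squared distance of the output from a unanimous report $p$. Note that $D(p)=O(1+\|p\|^2)$.

**Lemma A.4.** *Let $A$ be regular. There are Borel functions $c_S(p,\theta)=O(1+\|p\|)$ such that, for all $p$, all unit vectors $\theta$ and all $s\in\mathbb R^n$,*
$$C([p]+s\theta^{\mathsf T},p)=D(p)+\sum_S\int h_S(s,v)\,c_S(p+v\theta,\theta)\,dv.\tag{7}$$
*Along every line with direction $\theta$, the derivative $\partial_\theta D$ is locally Lipschitz and is $O(1+\|p\|)$. Almost everywhere on that line,*
$$0\le c_S\le c_T\ \text{ for }S\subseteq T,\qquad c_N=1-\tfrac12\partial_\theta^2D.\tag{8}$$

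*Proof.* Let $x^S(t)$ have rows $p+t\theta$ for $i\in S$ and $p-\theta$ for $i\notin S$. Define
$$c_S(p,\theta)=\limsup_{l\to\infty}\ l\,\theta\cdot\big(a(x^S(1/l))-a(x^S(0))\big).$$
This is Borel, and regularity gives the growth bound.

Fix $p$ and $\theta$, and put
$$b(s)=\theta\cdot\big(a([p]+s\theta^{\mathsf T})-p\big),\qquad G(s)=C([p]+s\theta^{\mathsf T},p).$$
Then $C([p]+s\theta^{\mathsf T},p+u\theta)=G(s)-2ub(s)+u^2$. So $b$ and $G$ are the moments of a regular algorithm for one question. By (3) and (4),
$$\partial_ib\ge0,\qquad\partial_iG=2s_i\,\partial_ib.$$
Comparing mixed derivatives of $G$ gives $(s_i-s_k)\,\partial_i\partial_kb=0$.

A *chamber* is an open cone on which the coordinates of $s$ have a fixed strict order. Chambers are convex, so on each of them $\partial_ib=g_i(s_i)$ almost everywhere, for some locally bounded $g_i\ge0$ on $\mathbb R$. On the closure of the chamber, which contains $0$, continuity gives
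$$b(s)=b(0)+\sum_i\int_0^{s_i}g_i(v)\,dv,\qquad G(s)=D(p)+\sum_i\int_0^{s_i}2v\,g_i(v)\,dv.$$

Suppose the members of $S$ have the largest coordinates in this chamber. The first formula then shows that
$$c_S(p+v\theta,\theta)=\sum_{i\in S}g_i(v)\quad\text{for almost every }v.$$
Given $S\subseteq T$, one chamber serves both sets, so $0\le c_S\le c_T$.

The second formula can be written as
$$G(s)=D(p)+\int2v\Big(\sum_{i\in U_v(s)}g_i(v)-\mathbf 1\{v<0\}\sum_{i\in N}g_i(v)\Big)dv,$$
which is (7).

Finally, $D(p+u\theta)=G(u\vec 1)-2ub(u\vec 1)+u^2$, where $\vec1=(1,\dots,1)$. Its derivative in $u$ is $2(u-b(u\vec1))$, and its second derivative is $2(1-c_N)$ almost everywhere. ∎

### A.4 The Risk Formula

Let $A$ be regular, and define
$$k_S(v)=\int h_S(\sigma s,v)\,d\nu(s),\qquad B=\max_S\int|k_S(v)|(1+|v|)e^{|v|}\,dv.$$
By Lemma A.3, $B$ is finite and $\int k_S=m\kappa_S$. Neither $k_S$ nor $B$ depends on $A$.

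The equations (5) are preserved by translations and by rescaling rows. We may therefore apply Lemma A.3 to $F(x)=C([\mu]+\operatorname{diag}(\sigma)x,\mu)$. Together with (7), this gives
$$\mathcal R_{\mu,\sigma}(A)=D(\mu)+\sum_SE_\theta\int k_S(v)\,c_S(\mu+v\theta,\theta)\,dv.\tag{9}$$
The functions $D$ and $c_S$ depend only on the algorithm, so one choice of them serves all $\sigma$.

The kernels $k_S$ may change sign, which we handle by averaging over a flat prior $f$. Write $\langle\varphi\rangle=E_\theta\int\varphi(p,\theta)f(p)\,dp$.

**Lemma A.5.** *Let $A$ be regular, and let $f$ be $\varepsilon$-flat with $\varepsilon\le1$. There are functions $K_S(p,\theta)$ such that*
$$\int\mathcal R_{\mu,\sigma}(A)f(\mu)\,d\mu=\langle D\rangle+\sum_S\langle c_SK_S\rangle,\qquad|K_S-m\kappa_S|\le B\varepsilon,\tag{10}$$
$$|\langle c_NK_S\rangle-m\kappa_S|\le B\varepsilon\langle D\rangle,\qquad|\langle c_N\rangle-1|\le\varepsilon\langle D\rangle.\tag{11}$$

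*Proof.* Set
$$K_S(p,\theta)=\int k_S(v)\,\frac{f(p-v\theta)}{f(p)}\,dv.$$
Integrating (9) and substituting $p=\mu+v\theta$ gives the identity in (10). The ratio of densities lies between $e^{-\varepsilon|v|}$ and $e^{\varepsilon|v|}$, so it is within $\varepsilon|v|e^{|v|}$ of $1$. This gives the bound in (10).

Flatness also gives $|\partial_\theta^j(fK_S)|\le B\varepsilon f$ for $j=1,2$. Moreover, $\int fK_S\,dp=m\kappa_S$. By (8) and two integrations by parts along lines with direction $\theta$,
$$\int c_NK_Sf\,dp=m\kappa_S-\tfrac12\int D\,\partial_\theta^2(fK_S)\,dp.$$
There are no boundary terms, because every product involved is $O((1+\|p\|^2)f(p))$ and hence integrable. This proves the first bound in (11). The same computation with $f$ in place of $fK_S$ proves the second. ∎

The next lemma allows a finite list of vectors $\sigma$. A bar denotes the average over the list.

**Lemma A.6.** *Let $\mathcal W$ be a committee such that $\bar\kappa_S<0$ for every coalition in $\mathcal W$ and $\bar\kappa_S>0$ for every other coalition. There is $\varepsilon>0$ such that every strategyproof $A$ has the following properties.*

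1. *$\int\bar{\mathcal R}_\mu(A)f(\mu)\,d\mu\ge m\,\bar r(\mathcal W)$ for every $\varepsilon$-flat $f$.*
2. *If $\bar{\mathcal R}_\mu(A)\le m\,\bar r(\mathcal W)$ for all $\mu$, then $\mathcal R_{\mu,\sigma}(A)=m\,r_\sigma(\mathcal W)$ for all $\mu$ and all $\sigma$, including those outside the list.*

*Proof.* Let $B$ be the largest of the constants for the list. Choose $\varepsilon\le1$ so that $2^nB\varepsilon\le\frac12$, and $B\varepsilon\le\frac m2|\bar\kappa_S|$ for every coalition $S$.

First suppose that $A$ is regular. Write
$$\sum_Sc_S\bar K_S=c_N\sum_{S\in\mathcal W}\bar K_S+\sum_{S\ne N}\big(c_S-c_N\mathbf 1\{S\in\mathcal W\}\big)\bar K_S.$$
By (8) and (10), the two factors in each term of the last sum have the same sign, and $|\bar K_S|\ge\frac m2|\bar\kappa_S|$. Applying (11) to the first sum on the right yields
$$\int\bar{\mathcal R}_\mu(A)f\,d\mu\ \ge\ m\,\bar r(\mathcal W)+\frac12\langle D\rangle+\frac m2\sum_{S\ne N}|\bar\kappa_S|\,\big\langle|c_S-c_N\mathbf 1\{S\in\mathcal W\}|\big\rangle.$$
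This proves part 1.

Under the hypothesis of part 2, both remainder terms vanish. Hence $D\equiv0$, and $c_S=\mathbf 1\{S\in\mathcal W\}$ for almost every $(p,\theta)$. For any $\sigma$, (9) now gives $\mathcal R_{\mu,\sigma}(A)=m\,r_\sigma(\mathcal W)$ for almost every $\mu$. By continuity, this holds for all $\mu$.

For general $A$, apply these conclusions to $\tilde A$ from Lemma A.1, which inherits the hypothesis of part 2. Then let the support of $\rho$ shrink to $0$. The risk of $A$ is continuous with at most quadratic growth, so both conclusions pass to the limit. ∎

## Appendix B: Proofs

### B.1 Proposition 2.2

*Part 1.* On a question with error vector $s$, the error of $M_{\mathcal W}$ exceeds $v$ exactly when $U_v(s)\in\mathcal W$. By (2), its square is $\sum_{S\in\mathcal W}\int h_S(s,v)\,dv$. Take expectations and sum over the questions.

*Part 2.* The identity $q_{N\setminus S}(v)=q_S(-v)$ gives $\kappa_{N\setminus S}=-\kappa_S$. If $S\subsetneq T$, then $q_T/q_S$ is below $1$ for $v>0$ and above $1$ for $v<0$. Thus $vq_T(v)<vq_S(v)$ for all $v\ne0$, and $\kappa_T<\kappa_S$. The last claim holds because $v\,\Phi(-v/\sigma_i)$ is strictly increasing in $\sigma_i$ for every $v\ne0$.

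*Part 3.* The algorithm $M_{\mathcal W,\mathcal W'}$ decides whether its answer exceeds a threshold by using $\mathcal W'$ for negative thresholds and $\mathcal W$ for the others. Let $q=\sum_{S\in\mathcal W'\setminus\mathcal W}q_S>0$. By (2), the risk on question $j$ is
$$r_\sigma(\mathcal W)+I(-\mu_j),\qquad I(u)=\int_{-\infty}^u2v\,q(v)\,dv.$$
The function $I$ is strictly decreasing for $u<0$ and strictly increasing for $u>0$. Its limits at $-\infty$ and $+\infty$ are $0$ and $r_\sigma(\mathcal W')-r_\sigma(\mathcal W)=0$. Hence $I<0$ everywhere. ∎

### B.2 Theorem 3.1

Part 1 follows from Theorem 4.1, proved independently below, because $\mathcal W_\sigma$ minimizes $r_\sigma$.

Part 2 is Lemma A.6 for the list consisting of $\sigma$ alone.

For part 3, let $\mathcal W'$ consist of $\mathcal W_\sigma$ and all tied coalitions. It is a committee by Proposition 2.2(2), and $r_\sigma(\mathcal W')=r_\sigma(\mathcal W_\sigma)$. Apply Proposition 2.2(3). ∎

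### B.3 Theorem 4.1

Replace $A$ by $\tilde A$ from Lemma A.1, for one fixed $\rho$. This does not increase $\sup_\mu\mathcal R_{\mu,\sigma}$ for any $\sigma$. If $A$ is translation equivariant, its risk is constant in $\mu$ and is unchanged.

Choose $(1/l)$-flat priors $f_l$, and write $\langle\cdot\rangle_l$ for the corresponding averages. By (8) and (11),
$$0\le\langle c_S\rangle_l\le\langle c_N\rangle_l,\qquad|\langle c_N\rangle_l-1|\le\langle D\rangle_l/l.$$
By (10), for every $\sigma$,
$$\Big|\int\mathcal R_{\mu,\sigma}(A)f_l\,d\mu-\langle D\rangle_l-m\sum_S\kappa_S\langle c_S\rangle_l\Big|\le\frac{2^nB}{l}\,\langle c_N\rangle_l.$$

Pass to a subsequence along which $\langle D\rangle_l\to\lambda\in[0,\infty]$. If $\lambda=\infty$, these bounds show that the Bayes risks tend to infinity for every $\sigma$, and any committee will do.

Otherwise, pass to a further subsequence along which $\langle c_S\rangle_l\to w_S$ for all $S$. Neither subsequence depends on $\sigma$. The limits satisfy $0\le w_S\le w_T\le w_N=1$ for $S\subseteq T$.

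Let $u$ be uniform on $(0,1)$, and set $\mathcal W=\{S:w_S>u\}$. This is a committee, and $\Pr(S\in\mathcal W)=w_S$. Therefore, for every $\sigma$,
$$\int\mathcal R_{\mu,\sigma}(A)f_l\,d\mu\ \longrightarrow\ \lambda+m\sum_S\kappa_Sw_S=\lambda+m\,E\,r_\sigma(\mathcal W).$$
Each Bayes risk is at most $\sup_\mu\mathcal R_{\mu,\sigma}(A)$, with equality when the risk is constant in $\mu$. ∎

### B.4 Theorem 4.2

Let bars denote averages over $\Pi(\sigma)$. For a coalition $S$, the number $\bar\kappa_S$ depends only on $|S|$. By Proposition 2.2(2), it is strictly decreasing in $|S|$ and changes sign under complementation. It therefore has the sign of $n/2-|S|$. So the committee of $\mathrm{Med}$ minimizes $\bar r$, and the minimum is $\mathcal R_\sigma(\mathrm{Med})/m$.

*Part 1.* Average the inequality of Theorem 4.1 over $\Pi(\sigma)$.

*Part 2.* When $n$ is odd, no coalition has $\bar\kappa_S=0$. Equality in part 1 implies $\bar{\mathcal R}_\mu(A)\le\mathcal R_\sigma(\mathrm{Med})$ for all $\mu$. Apply Lemma A.6(2).

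*Part 3.* The rule is $M_{\mathcal W,\mathcal W'}$ with $\mathcal W=\{S:|S|>n/2\}$ and $\mathcal W'=\{S:|S|\ge n/2\}$. The additional coalitions come in complementary pairs, so $r_\sigma(\mathcal W')=r_\sigma(\mathcal W)$ for every $\sigma$. Apply Proposition 2.2(3). ∎
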